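# Tour-Interval Search: Exact Pathfinding on Dynamic 4-Connected Grids in Randomized Amortized $N^{1/2+o(1)}$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Key-Interval A\* is complete and optimal on a fixed 4-connected grid, but it does not support map changes and has no sublinear query bound. For an $N$-cell map that changes online, the best published exact bound is $\tilde O(N^{2/3})$ time per operation. This paper presents Tour-Interval Search (TIS), which maintains compressed distance tables over intervals of a tour around a slowly changing spanning tree. After $N^{1+o(1)}$ preprocessing, TIS blocks or frees a cell in $N^{1/2+o(1)}$ amortized time and computes an exact distance in $\tilde O(\sqrt N)$ time. It returns a shortest path in additional time nearly linear in the path length. TIS is randomized and assumes unit-cost moves. Its guarantees hold with high probability on every polynomially long operation sequence chosen independently of its random bits.

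## 1 Introduction

Grid maps in games and robotics often change between queries, as doors close or obstacles are discovered. Searching from scratch may examine all $N$ cells. Sui (2026) reduces this work on static maps with Key-Interval A\* (KIA\*), proves it complete and optimal, and leaves dynamic environments as future work. The key-interval graph can have size $\Theta(N)$, so maintaining it would not by itself guarantee sublinear queries.

The strongest existing guarantees come from planar graph algorithms. Static oracles achieve polylogarithmic queries after $N^{1+o(1)}$ preprocessing (Mozes and Prigan 2026). Under updates, Fakcharoenphol and Rao (2006) and Klein (2005) obtain update time $\tilde O(k^2)$ and query time $\tilde O(N/k)$, which balance at $\tilde O(N^{2/3})$. Karczmarz and Włodarczyk (2026) record this as still the best online bound. Das, Probst Gutenberg, and Wulff-Nilsen (2022) lower the update time to $\tilde O(k)$, provided that all updates are known in advance or all are insertions. Square-root bounds are also known for the alignment grids of dynamic strings (Charalampopoulos, Kociumaka, and Mozes 2020).

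We introduce Tour-Interval Search (TIS) for unit-cost 4-connected grids whose cells are both blocked and freed online. For any $1\le k\le\sqrt N$, it has amortized update time $k\cdot N^{o(1)}$ and distance-query time $\tilde O(N/k)$. Our contributions are: (1) a near-linear procedure that glues implicit distance tables along a path; (2) a random spanning forest that has small expected stretch on every edge and changes little per update; (3) a method for maintaining tables over the tour of this forest, even when the forest is deep; and (4) proofs of completeness, optimality, and running time for the resulting search.

The earlier planar bounds are deterministic and allow arbitrary weights. Ours hold with high probability on polynomially long operation sequences chosen independently of the random bits. The results are theoretical, and we report no experiments.

Our starting point is the observation of Abboud et al. (2018) that distances along paths of an unweighted planar graph compress well. We combine it with fast products of compressed matrices, which originate with Tiskin (2015). The main difficulty is to keep the map cut along short paths while it changes. The spanning forest supplies these paths.

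## 2 Preliminaries and Notation

The map is a rectangle of $N$ cells. The plane graph $G$ has a vertex for every cell and a unit-cost edge between any two free cells that share a side. An *update* blocks or frees one cell. A *query* asks for the distance or a shortest path between free cells $s$ and $t$.

We write $\mathcal C_H(u,v)$ for the distance in a graph $H$. A *spanning forest* contains a spanning tree of every component. We use the word RAM, and $\tilde O$ hides powers of $\log N$. *With high probability* means with probability at least $1-N^{-c}$, for any prescribed constant $c$. Tables store doubled lengths, so $\Omega=2N$ exceeds the doubled length of every path.

**Definition 1 (Table).** A *table* is a symmetric matrix $d$ of nonnegative integers with zero diagonal, indexed by a cyclic list of *terminals*, such that

$$d(a,c)+d(b,e)\ \ge\ \max\{d(a,b)+d(c,e),\ d(a,e)+d(b,c)\} \tag{1}$$

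whenever $a,b,c,e$ occur in this cyclic order, with repetitions allowed.

This is the Kalmanson condition. The case $b=c$ is the triangle inequality. We store a table as a data structure that evaluates entries on request.

A matrix $A$ is *Monge* if every value $A_{i,j+1}+A_{i+1,j}-A_{i,j}-A_{i+1,j+1}$ is nonnegative. The nonzero values form its *core*. The core, first row, and first column form its *condensed representation*. We use four known results.

- **(R1)** The min-plus product of two condensed Monge matrices is Monge, and its core size is at most twice their total core size. Its condensed representation is computable in time nearly linear in the dimensions and core sizes. Any entry, and an index attaining its minimum, can then be found in $O(\log N)$ time (Gawrychowski, Gorbachev, and Kociumaka 2025).
- **(R2)** Consider a union of $e$ nonnegatively weighted edges and of complete graphs weighted by tables with $b$ terminals in total. If entries take $\tilde O(1)$ time, a shortest-path tree is computable in $\tilde O(b+e)$ time (Fakcharoenphol and Rao 2006; Kaplan et al. 2017). This algorithm uses only the decomposition of each table into Monge blocks, which (1) provides.
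- **(R3)** For any integer $\rho\ge1$, an unweighted multigraph of size $O(N)$ can be randomly partitioned, in near-linear time, into clusters with spanning trees of depth at most $\rho$. For $\rho\le N^{O(1)}$, each edge joins different clusters with probability $O(\log N/\rho)$ (Miller, Peng, and Xu 2013).
- **(R4)** Connectivity and a spanning forest can be maintained with $\tilde O(1)$ amortized time and $O(1)$ forest changes per edge update (Holm, de Lichtenberg, and Thorup 2001). Dynamic forests support depth and lowest-common-ancestor queries in $\tilde O(1)$ time (Sleator and Tarjan 1983). They also admit *top trees*: binary hierarchies of height $O(\log N)$ whose *clusters* are connected edge sets with at most two boundary vertices. A link or cut replaces $O(\log N)$ clusters in $O(\log N)$ time (Alstrup et al. 2005).

## 3 Preprocessing

This section describes the structures that TIS builds and shows how to keep them current.

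### 3.1 Table Gluing

Deleting a terminal, or placing a duplicate next to it, preserves (1). We need two further operations.

**Definition 2 (Sum and Zip).** To form a *sum* of tables $d_1,d_2$, insert the list of $d_2$ into a gap of the list of $d_1$. Choose terminals $x$ of $d_1$ and $y$ of $d_2$ that become neighbors. The new entries are $d_1(u,x)+\Omega+d_2(y,v)$.

A *slit* of a table $d$ is a sequence of consecutive terminals

$$x_m,\dots,x_1,y_1,\dots,y_m$$

whose mutual entries are even, with $d(x_i,x_{i+1})\le2$ and $d(y_i,y_{i+1})\le2$ for all $i<m$. To *zip* the slit, regard $d$ as a complete graph, add zero-length edges $x_iy_i$, and take the distances among the terminals outside the slit.

**Lemma 1 (Closure).** *Sums and zips are tables.*

*Proof.* Place the terminals on a circle and draw the given entries as straight chords. For a sum, add the chord $xy$, which crosses nothing. For a zip, draw the zero-length edges as nested arcs outside the circle. The remaining terminals lie on the outer face in their cyclic order.

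Shortest walks from $a$ to $c$ and from $b$ to $e$ therefore share a terminal or contain two crossing chords of one table. In the first case, they can be reconnected in either way at no cost. In the second, (1) shows that neither reconnection increases their total length. ∎

We store a sum together with the vectors $d_1(\cdot,x)$ and $d_2(y,\cdot)$. Evaluating an entry then requires at most one evaluation of a summand.

**Lemma 2 (Fast Zipping).** *Let $d$ have $b$ terminals and evaluation time $\tau\ge1$. A zip $d'$ of $d$ can be constructed in $\tilde O(b\tau)$ time. Evaluating $d'$ takes one evaluation of $d$ and $O(\log N)$ further time.*

*Proof.* If $m=1$, store the rows of $x_1$ and $y_1$ and use

$$d'(u,v)=\min\{d(u,v),\ d(u,x_1)+d(y_1,v),\ d(u,y_1)+d(x_1,v)\}.$$

Otherwise, number the slit terminals $1,\dots,w$, where $w=2m$. We replace the outside terminals by $w$ artificial ones, solve this reduced instance, and transfer its answer back.

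*The reduced instance.* We use the circular split decomposition (see Chepoi and Fichet 1998). With indices modulo $w$, set

$$\alpha_{ij}=\tfrac12\big(d(i,j)+d(i+1,j+1)-d(i,j+1)-d(i+1,j)\big),\qquad 1\le i<j\le w.$$

These values are nonnegative by (1). By telescoping, $d(x,y)$ is the sum of those $\alpha_{ij}$ for which $\{i+1,\dots,j\}$ contains exactly one of $x,y$. Define

$$h(x)=\sum_{i<x}\alpha_{iw},\qquad \varphi(x)=\sum_{i<x\le j<w}\alpha_{ij}.$$

Then

$$d(1,x)=h(x)+\varphi(x),\qquad d(w,x)=h(w)-h(x)+\varphi(x). \tag{2}$$

Thus two rows of $d$ determine $h$ and $\varphi$. Both are integral because slit entries are even. Also $0\le h(x+1)-h(x)\le d(x,x+1)$.

On the cyclic list $1,\dots,w,w^*,\dots,1^*$, define

$$d^*(x,y)=d(x,y),\quad d^*(x^*,y)=|h(x)-h(y)|+\varphi(y),\quad d^*(x^*,y^*)=|h(x)-h(y)|.$$

This is the same weighted sum of splits, with each set $\{i+1,\dots,w\}$ extended by its starred copies. Every split is still a cyclic interval and so satisfies (1). Hence $d^*$ is a table.

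Recursively zip the inner $\lceil m/2\rceil$ pairs of $d^*$, and then the remaining pairs. The latter still form a slit: entries only decrease, and shortest walks between slit terminals need only slit terminals, so their lengths stay even. Let $M$ be the resulting table on the starred terminals. Put

$$\hat M(x,y)=\begin{cases}M(x^*,y^*)&\text{if }x<y,\\ h(y)-h(x)&\text{if }x\ge y.\end{cases}$$

*Transfer.* For an outside terminal $u$, let $A(u,x)=d(u,x)-\varphi(x)$. For $x<y$, apply (1) to $(1,x,y,u)$ and to $(x,y,w,u)$. With (2), this gives

$$|A(u,x)-A(u,y)|\le h(y)-h(x). \tag{3}$$

Write $u\prec v$ if $1,w,v,u$ occur in this cyclic order. We claim that for $u\prec v$,

$$d'(u,v)=\min\{d(u,v),W(u,v)\},\qquad W(u,v)=\min_{x,y}\big(A(u,x)+\hat M(x,y)+A(v,y)\big). \tag{4}$$

Let $D(p,q)$ be the distance between slit terminals after the zero-length edges are added. It is the same for $d$ and $d^*$. The value $d'(u,v)$ is the minimum of $d(u,v)$ and all values

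$$V_{pq}=d(u,p)+D(p,q)+d(q,v).$$

We always have $\hat M(p,q)\le\varphi(p)+D(p,q)+\varphi(q)$. For $p<q$ the right side is the length of a walk from $p^*$ to $q^*$, and for $p\ge q$ the left side is nonpositive. Hence $W(u,v)\le V_{pq}$.

Conversely, consider a term of $W(u,v)$. If $\hat M(x,y)=h(y)-h(x)$, then by (3) and (1) the term is at least

$$A(u,w)-h(w)+A(v,1)=d(u,w)-d(1,w)+d(v,1)\ge d(u,v).$$

Otherwise $\hat M(x,y)=d^*(x^*,p)+D(p,q)+d^*(q,y^*)$ for some $p,q$, and by (3) the term is at least $V_{pq}$. This proves (4).

*Cost.* With rows ordered by $\prec$, the matrix $A$ is Monge by (1). Moreover,

$$\hat M(x,y)+\hat M(x+1,y+1)\ge \hat M(x,y+1)+\hat M(x+1,y).$$

For $y>x$ this is (1). For $y=x$ it follows from $M\le d^*$, and for $y<x$ it is an equality. After reversing the orders of $y$ and $v$, the matrix $W$ is therefore a product of three Monge matrices.

The difference of two consecutive columns of $A$, or of two consecutive rows of $\hat M$, is a monotone integer sequence. Its absolute value is at most $h(x+1)-h(x)$, by (3) and the triangle inequality respectively. This bound is at most $2$ except at the middle of the slit. Both cores thus have size $O(b)$, and binary search finds them with $\tilde O(b)$ evaluations. We compute $W$ by (R1).

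The recursion has depth $O(\log m)$. The instances at each positive depth have $O(m)$ terminals in total and evaluation time $\tau+O(\log^2N)$. The bounds follow. ∎

### 3.2 Stable Spanning Forests

The next lemma is the standard randomized form of the construction of Alon et al. (1995). We include the short proof.

**Lemma 3 (Random Forest).** *Given a multigraph with positive integer lengths of total $O(N)$, one can sample in near-linear time a spanning forest $S$ such that every edge $uv$ of length $x$ satisfies $\mathbb E\,\mathcal C_S(u,v)\le\alpha x$. Here $\alpha=2^{O(\sqrt{\log N\log\log N})}$.*

*Proof.* Take a power of two $B=2^{\Theta(\sqrt{\log N\log\log N})}$ with $B\ge8$. In round $j=1,2,\dots$, contract the current trees, apply (R3) with $\rho=B/8$ to the edges of length at most $B^{j-1}$, and add the cluster trees. By induction, each tree then has diameter at most $(B/2+1)B^{j-1}\le B^j$. In the first round $J$ for which $B^{J-1}$ exceeds the total length, complete the forest arbitrarily instead.

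An edge of length $x$ first takes part in a round $j_0$ with $B^{j_0}\le B^2x$. Its ends remain separated through $i$ rounds with probability at most $(O(\log N)/B)^i$. Their expected distance is therefore at most $B^2x\sum_{i\le J}O(\log N)^i$, and $J=O(\log N/\log B)$. ∎

Forster and Goranci (2019) and Chechik and Zhang (2020) maintain spanning trees of low average stretch. We need a guarantee for each edge, including newly inserted ones. We obtain it from planarity and periodically rebuilt levels, a device also used by Chen et al. (2022).

**Lemma 4 (Stable Forest).** *There is $\gamma=2^{O(\log^{4/5}N)}$ with the following property. Let a grid subgraph $H$ on $n\le N$ vertices undergo a fixed sequence of at most $T\le N^{O(1)}$ edge updates, revealed online. A spanning forest $F$ can be maintained with at most $\gamma T$ changes, in total time $\gamma(n+T^2)$, so that at each time and for all $u,v$,*

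$$\mathbb E\,\mathcal C_F(u,v)\le\gamma\,\mathcal C_H(u,v).$$

*Proof.* *One level.* Suppose that a spanning forest $S$ of a changing grid subgraph $J$ is chosen at some time. Call an edge *old* if it has been present ever since, and let $S^-$ consist of the old edges of $S$. For an old edge $e=uv$, put $c(e)=\mathcal C_S(u,v)$. Define $J'\subseteq J$ to contain:

- the forest $S^-$;
- all edges of $J$ that are not old;
- for each pair of trees of $S^-$ joined by an old edge, one *representative*, namely such an edge with least $c(e)$, with ties broken by a fixed order.

Every old edge $e=uv$ satisfies

$$\mathcal C_{J'}(u,v)\le3c(e). \tag{5}$$

This is clear if $u$ and $v$ lie in one tree of $S^-$. Otherwise, let $e'=u'v'$ represent their two trees. All paths of $S$ from the first tree to the second leave the first at the same vertex $a$ and enter the second at the same vertex $b$. The walk through $u,a,u',v',b,v$ has length at most $c(e)+c(e')+1\le3c(e)$.

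A representative remains one until it is deleted, because trees of $S^-$ only split and old edges only disappear. After $t$ changes to $J$, at most $2t$ trees of $S^-$ are proper parts of trees of $S$. Only these trees are joined by old edges, so planarity allows at most $6t$ current representatives. At most $7t$ have ever been added. Hence $J'$ has undergone at most $8t$ changes.

*All levels.* Let $D=\lceil\log^{1/4}N\rceil$ and $K=\lceil(T+1)^{1/D}\rceil$. Set $H_0=H$. Level $i\in\{0,\dots,D\}$ has a forest $S_i$ and defines $H_{i+1}=H_i'$. We sample $S_i$ afresh at every step whose index is a multiple of $K^{D-i}$, treating lower levels first. Level $0$ is sampled only at step $0$, and level $D$ at every step. Each level preserves connectivity, so $F=S_D$ is a spanning forest of $H$.

*Changes.* Let $u_0=T$. For $i\ge1$, let $u_i$ count the changes to $H_i$ at steps when level $i-1$ is not sampled. Then $u_i\le8u_{i-1}$.

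Consider a period between samplings of level $i-1$ in which $H_i$ changes $t$ times. Since $H_i$ begins the period as a forest, each of its spanning forests omits at most $t$ edges. At a step where $i$ is the lowest sampled level, the old and new $F$ span the old and new $H_i$. They therefore differ in at most $3t$ edges. The period has at most $K$ such steps. In total, $F$ changes $O(K8^DT)$ times.

*Implementation.* Sample $S_0$ by Lemma 3. At level $0$, keep the old edges between each pair of trees in a priority queue. When a tree splits, relabel its smaller part and move that part's incident edges. This takes $\tilde O(n+T)$ time overall.

Every graph and forest at a higher level differs from $S_0$ in $O(8^DT)$ edges, and we store only that difference. To compute with it, mark the ends of the differing edges and their lowest common ancestors in $S_0$. Replace each path of $S_0$ between neighboring marks by one weighted edge. The remaining edges of $S_0$ lie on no cycle and are always kept. The compressed graph has size $O(8^DT)$, so each higher level can be recomputed in $\tilde O(8^DT)$ time per step.

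To sample $S_i$, apply Lemma 3 to the compressed form of $H_i$. For each weighted edge not selected, omit a uniformly random edge of its path. An edge on a path of length $x$ then has expected distance at most $1+(x+\alpha x)/x=\alpha+2$ between its ends.

*Stretch.* Condition on the random bits of the levels below $i$. This fixes the entire history of $H_i$. By (5) and linearity of expectation, passing to $H_{i+1}$ multiplies each distance by at most $3(\alpha+2)$ in expectation. The overall factor is $(3\alpha+6)^{D+1}$. Both this factor and $K8^D$ are $2^{O(\log^{4/5}N)}$. ∎

### 3.3 Tour Intervals

Let $H$ be a grid subgraph on $n$ vertices, and let $F$ be a spanning forest of it. Let $Z$ be a set of vertices, called *portals*, each with a short *stub* drawn into the unbounded face of $H$. Root each component that contains a portal at its first portal in a fixed order of the cells. Fix a depth limit $\lambda\ge1$.

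The half-edges and stubs are called *letters*. The successor of a letter at $v$ is the next letter clockwise at $v$, unless the letter belongs to an edge $vw$ of $F$. In that case, it is the letter following this edge at $w$. The letters of a component form one cycle, its *tour*, which walks around the tree in depth-first order. We read a rooted tour starting from the stub of its root.

Each non-forest edge pairs two letters, and by planarity these pairs do not cross. No pair encloses a stub in a rooted tour, because all stubs lie outside the cycle that the edge forms with $F$.

**Definition 3 (Interval and Window).** An *interval* $I$ is a sequence of consecutive letters of a rooted tour. Let $F[I]$ be the subtree it visits. Its *side path* is the path of $F$ from its first vertex to its last. Its *top* is the highest vertex of $F[I]$, which lies on the side path. A vertex of $F[I]$ is *visible* if it is at most $\lambda$ levels below the top. The *window* of $I$ lists the visible vertices of the side path in order.

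A *family* is a set of disjoint intervals that contains both or neither of the letters of each non-forest edge. Its *blocks* are the classes of intervals connected by non-forest edges. The *graph of a block* has a separate copy of $F[I]$ for each of its intervals. Each non-forest edge of the block is attached to the copies containing its two letters.

**Definition 4 (Valid Table).** A table is *valid* for a block if its entries are even, its list consists of the block's windows from left to right followed by the portals whose stubs lie in the block, and the following hold.

- **(V1)** Each entry below $\Omega$ is twice the length of a walk in $H$ between the two cells. The walk uses only edges that have a letter in the block.
- **(V2)** Each entry is at most twice the length of any path between its terminals that uses only visible vertices of the graph of the block.

**Lemma 5 (Interval Join).** *Suppose that all blocks of a family have valid tables, and that interval $I$ immediately precedes interval $J$. After $I$ and $J$ are replaced by their concatenation, valid tables can be restored by at most one sum, one set of terminal deletions, one duplication, and one zip.*

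*Proof.* Draw the intervals on a line and the non-forest edges as disjoint semicircles above it. Blocks are disjoint connected sets, so two blocks cannot alternate along the line.

Suppose that $I$ and $J$ lie in different blocks. Call the one that starts further left $B$, and the other $B'$. Either $B'$ lies to the right of $B$, or it lies between two consecutive intervals of $B$. In the latter case a semicircle encloses $B'$, so $B'$ has no portals. Form a sum by inserting the list of $B'$ after the window of the last interval of $B$ that precedes it. In both cases, the new list has all windows in order, followed by all portals.

The windows of $I$ and $J$ are now adjacent in one table. Let $z$ be the vertex at which the intervals meet. Both tops are ancestors of $z$; call the higher one $t$ and the lower one $o$, allowing $t=o$. A vertex visited both before and after the meeting point is an ancestor of $z$. Hence $F[I]$ and $F[J]$ share exactly the path from $o$ to $z$.

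Delete from both windows the vertices more than $\lambda$ levels below $t$. If $o$ survives, the first window ends with a path descending from $o$, and the second begins with the reverse of that path. These terminals form a slit by (V2). Duplicate $o$ just before the slit, and zip. Whether or not $o$ survives, what remains of the two windows is the window of the concatenation.

Only terminals of the same cell were identified, so (V1) holds. A vertex that is visible after the join was visible before. A visible path in the new graph therefore splits into visible paths of the old graphs, meeting at visible vertices of the path from $o$ to $z$. These are exactly the identified terminals, which proves (V2). ∎

The next lemma applies the tree–cotree viewpoint (Eppstein et al. 1992). One change to $F$ can move the tops of many intervals, so the proof also needs a caching argument.

**Lemma 6 (Table Maintenance).** *Suppose that $H$, $F$, and $Z$ undergo $R$ single-edge or single-portal changes, in batches. Assume that initially and after each batch, $F$ is a spanning forest, all stubs lie in the unbounded face, and $|Z|\le z$. A valid table for every whole rooted tour can be provided at these times in total time*

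$$\tilde O\big(n+(R+1)(\lambda+z)\big).$$

*Entries take $O(\log^2N)$ time.*

*Proof.* *The hierarchy.* Link each letter to its successor, and merge the two letters of each non-forest edge. Call the resulting nodes *atoms*. Since the merged pairs do not cross, the atom graph has maximum degree four, and each link lies on exactly one cycle. Each change alters $O(1)$ atoms and links.

Using (R4), maintain a spanning forest of the atom graph, attach a pendant edge to each atom, and maintain top trees of the result. A cluster *owns* the atoms whose pendant edges it contains.

Every forest link leaving the set of owned atoms meets one of the two boundary vertices, so there are $O(1)$ such links. Each cycle leaves this set through an even number of links and has only one non-forest link. Thus $O(1)$ links leave it altogether. The maximal runs of owned letters therefore form a family of $O(1)$ intervals.

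We regard a cluster as newly created whenever an owned letter changes its successor, its predecessor, its forest status, or its status as a root stub. In total, $O(R\log N)$ clusters are created after initialization. During the life of a cluster, its runs are fixed sequences of letters. Their side paths are fixed too, since a side path consists of the forest edges with exactly one letter in the run.

*Caching.* A *view* of a cluster specifies the left-to-right order of its intervals and the top of each. Validity depends only on the cluster and its view. The current view is found in $\tilde O(1)$ time, using balanced search trees on the tours and lowest-common-ancestor queries on $F$.

After each batch, request the tables of the top cluster of each rooted tour. If a requested cluster has stored tables for its current view, return them. Otherwise, request the tables of its children, apply Lemma 5 $O(1)$ times, and store the result. A single atom has a constant-size table, written down directly.

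An entry evaluation follows one chain of $O(\log N)$ operations and so takes $O(\log^2N)$ time. By Lemma 2, computing one view of a cluster that owns $a$ atoms costs $\tilde O(1+\min\{a,\lambda+z\})$.

*Counting views.* For the analysis only, root the remaining components arbitrarily. Following Sleator and Tarjan (1983), call a forest edge *heavy* if the child's subtree has more than half the size of the parent's, and *light* otherwise. Every forest path has $O(\log N)$ light edges.

A link, cut, or change of root changes the status of $O(\log N)$ edges. Indeed, subtree sizes change only along one root path. An edge on that path that changes status is light before or after the operation. An edge hanging from the path that changes status is heavy at one of these times. At that time, the path edge below the same vertex is light, or that vertex ends the path. All batches can be realized by $O(R)$ such operations, so there are $O(R\log N)$ status changes.

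The top of an interval is an end of its side path or has two child edges on that path, one of which is light. At any time, a cluster therefore has $O(\log N)$ candidate tops per interval and $\tilde O(1)$ candidate views. A new candidate appears only when an edge of one of its side paths turns light. Each such event adds $\tilde O(1)$ candidates. Each edge lies on side paths of $O(\log N)$ current clusters, because these clusters must own one of its letters.

The initial candidates of the initial clusters cost $\tilde O(n)$ in total, since each atom is owned by $O(\log N)$ clusters. There are $\tilde O(R)$ other candidates, each costing $\tilde O(\lambda+z)$. No view is computed twice, and each batch makes at most $z$ top-level requests. ∎

For a whole tour, the graph of the block is the component itself. Thus (V2) applies to every portal-to-portal path of $H$ whose vertices have depth at most $\lambda$ in $F$.

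## 4 Tour-Interval Search

TIS searches over summaries of rectangular parts of the map. In each part, it sets aside a few edges so that only short paths between portals need to be represented by tables.

### 4.1 Algorithm Description

Recursively halve the map along its longer side until single cells remain. Call the resulting rectangles *boxes*. An *interface cell* of a box has a neighboring cell outside the box. A box with $n$ cells has $O(\sqrt n)$ interface cells: either its aspect ratio is at most three, or its short side has never been halved and spans the map.

Fix $1\le k\le\sqrt N$. TIS treats each box with $n\le k^2$ cells independently. Put $\ell=\lceil\sqrt n\rceil$ and $\lambda=\lceil6\ell\gamma\rceil$. The box is rebuilt after every $\ell$ updates inside it. The time between rebuilds is a *phase*.

**Initialization.** The edges of $G$ inside the box are divided between a graph $H$ and a set $X$. Initially $X$ is empty, and the portals are the interface cells. Maintain $\Theta(\log N)$ independent forests of $H$ by Lemma 4, with the bound $T=\tilde O(\ell)$ established in Lemma 7. For each forest, maintain tables by Lemma 6. Then run the separation procedure below.

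The *summary* of the box consists of the edges of $X$, each with weight $2$, and all whole-tour tables restricted to portals.

**Update.** A cell update inserts or deletes at most four edges. A deleted edge is removed from $H$ or $X$. An inserted edge is added to $H$ if it lies in a bounded face of $H$. Otherwise, it is added to $X$ and its ends become portals. Then run the separation procedure.

**Separation.** Call a portal $q$ *remote* if every forest's table has an entry greater than $2\ell$ between $q$ and the root $r$ of its component. While a remote portal exists, take the first one in the fixed order and perform the following ball-growing step (Awerbuch 1985). Let $\theta=8\log_2(2n)/\ell$.

1. Around each of $r$ and $q$, consider the smallest ball in $H$ whose number of leaving edges is at most $\theta$ times its number of vertices. Run both breadth-first searches in lockstep until the smaller ball $U$ is found.
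2. Let $Q$ be the component of $H-U$ that contains the other center.
3. Move the edges between $U$ and $Q$ from $H$ to $X$, and make their ends portals.

**Search.** Start with the maximal maintained boxes. Repeatedly replace a box containing $s$ or $t$ by its children, until $s$ and $t$ are boxes themselves. Form the union of the resulting summaries and the edges of $G$ between these boxes, each with weight $2$. Apply (R2) from $s$. Report half the distance to $t$ if that distance is below $\Omega$, and report failure otherwise.

### 4.2 Portal Analysis

The *ideal execution* declares $q$ remote exactly when $\mathcal C_H(r,q)>\ell$. Its graphs and portals do not depend on any random bits.

**Lemma 7 (Few Portals).** *In a phase of the ideal execution, all stubs remain in the unbounded face of $H$. There are $\tilde O(\ell)$ portals and $\tilde O(\ell)$ changes to $H$. Excluding the forests, tables, and remoteness tests, the phase takes $\tilde O(n)$ time.*

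*Proof.* Both balls have radius at most $\ell/2$. If $\theta\ge4$, radius zero suffices. Otherwise, each unsuitable radius multiplies the ball size by at least $1+\theta/4$, and $(1+\theta/4)^{\ell/2}\ge2n$. Since $\mathcal C_H(r,q)>\ell$, the balls are disjoint.

Let $C$ be the component being separated, and put $P=C-Q$. Both $P$ and $Q$ are connected, and each contains one of the balls. Hence

$$|U|\le\min\{|P|,|Q|\}.$$

The edges between $P$ and $Q$ form a cycle in the planar dual of $C$. Both sides contain a portal, so the outer boundary walk of $C$ uses one of these edges. The dual cycle therefore passes through the outer face. After these edges are removed, their positions all lie in the unbounded face of $H$, where the new stubs can be drawn.

Edges are inserted into $H$ only in bounded faces. The unbounded face thus only grows during a phase, and all stubs stay in it.

Call the connected components of its complement *solids*. The solid containing a given cell only shrinks. A separation leaves $P$ and $Q$ in different solids, since they are different components that both touch the unbounded face. Charge one unit to each cell of whichever of these solids has fewer cells. The charge is at least $|U|$, and each cell is charged at most $\log_2n$ times. So $\sum|U|\le n\log_2n$, and separations move at most $\theta n\log_2n=\tilde O(\ell)$ edges. The interface and the updates contribute $O(\ell)$ further portals and changes.

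The lockstep searches take $O(|U|)$ time. To find the edges leading to $Q$, temporarily delete all edges leaving $U$ from a connectivity structure (R4). To classify inserted edges, maintain the unit squares of the unbounded face by flood fill, which visits each square once per phase. The total time is $\tilde O(n)$. ∎

**Lemma 8 (Exact Summaries).** *Fix a polynomially long operation sequence. With high probability, TIS follows the ideal execution, and after every operation each summary has the following property. Any two portals connected inside the box are joined in the summary by a path of weight at most twice their distance inside the box.*

*Proof.* Run the forests and tables on the fixed update sequences of the ideal execution. Fix a time and portals $p,q$ in a component with root $r$, such that

$$\mathcal C_H(r,p)\le\ell\quad\text{and}\quad\mathcal C_H(p,q)\le2\ell.$$

Choose a shortest $r$–$p$ path and a shortest $p$–$q$ path. For one forest $F$, sum $\mathcal C_F(u,v)$ over their at most $3\ell$ edges $uv$. By Lemma 4 and Markov's inequality, this sum is at most $\lambda$ with probability at least $1/2$. In that event, every vertex of both paths has depth at most $\lambda$. By (V1) and (V2), the entry for $p,q$ then equals $2\mathcal C_H(p,q)$.

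The forests are independent, and there are polynomially many choices of box, time, and pair. With high probability, every such choice has an exact entry in some table. Assume this event.

Taking $p=r$ shows that no portal within distance $\ell$ of its root is declared remote. By (V1), every portal farther from its root is declared remote. By induction over the tests, the actual and ideal executions coincide.

When separation ends, every portal is within distance $\ell$ of its root. All pairs of portals in one component therefore satisfy the two displayed inequalities. A shortest path inside the box between two portals splits into edges of $X$ and portal-to-portal paths of $H$. Each such path can be replaced by an exact table entry. ∎

### 4.3 Path Construction

The search returns a sequence of grid edges and table entries. Each entry is expanded using the stored intermediate tables.

**Lemma 9 (Entry Expansion).** *A summary entry of value $2L<\Omega$ can be expanded into a grid walk of length $L$ in $\tilde O(1+L)$ time.*

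*Proof.* First consider one zip. We list the zero-length edges on a shortest walk for $d'(u,v)$. If $d'(u,v)=d(u,v)$, the list is empty. The case $m=1$ is immediate.

Otherwise, (R1) gives indices $x,y$ attaining $W(u,v)$. The proof of (4) shows that $x<y$ and $M(x^*,y^*)<d^*(x^*,y^*)$. Expand this entry through the second recursive zip, and expand each resulting entry through the first. Then replace the ends $x^*,y^*$ by $u,v$. By (3), the resulting walk has length at most $W(u,v)$, so it is shortest.

A call that recurses lists at least one zero-length edge, and its number of subcalls is linear in the number it lists. The recursion depth is logarithmic, so listing $j$ edges takes $\tilde O(1+j)$ time.

Consecutive listed edges are distinct. This follows by induction: they either belong to different halves of the slit or are consecutive in the output of one subcall. In Lemma 5, distinct pairs of a slit are distinct cells. By (V1), the entry between consecutive listed edges is therefore positive, and $j\le L+1$.

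Now expand through all stored operations, discarding entries of value zero. An entry below $\Omega$ in a sum comes from one summand. There are $O(\log N)$ layers of operations, and the entries in each layer have total value $2L$. At the atoms, positive entries are grid edges. ∎

## 5 Theoretical Properties

Both theorems concern a unit-cost 4-connected map with $N$ cells and a parameter $1\le k\le\sqrt N$. The operations arrive online, number $N^{O(1)}$, and are chosen independently of the random bits.

**Theorem 1 (Completeness and Optimality).** *With high probability, every query is answered correctly. TIS returns the distance and, on request, a shortest path in the current map if $s$ and $t$ are connected. It reports failure otherwise.*

*Proof.* Assume the event of Lemma 8. By (V1), a path of weight $2L<\Omega$ in the search graph represents a walk of length $L$ in $G$. TIS therefore never underestimates a distance, and it reports failure when no path exists.

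Now let $\pi$ be a shortest $s$–$t$ path. Split it at the edges joining different boxes of the search. Each remaining part stays in one box and joins interface cells, which are portals. By Lemma 8, the search graph contains an $s$–$t$ path of weight at most $2|\pi|<\Omega$. The reported distance is thus exactly $|\pi|$. Lemma 9 produces a walk of this length, which must be a shortest path. ∎

**Theorem 2 (Running Time).** *With high probability, TIS uses $N^{1+o(1)}$ space, and its preprocessing together with any first $m$ updates takes*

$$(N+mk)\cdot2^{O(\log^{4/5}N)}$$

*time. Each distance query takes $\tilde O(N/k)$ time, and returning a shortest path $\pi$ takes $\tilde O(|\pi|)$ additional time. In particular, $k=\sqrt N$ gives amortized update time $N^{1/2+o(1)}$ and distance-query time $\tilde O(\sqrt N)$.*

*Proof.* Assume the event of Lemma 8, and consider one phase of a box with $n$ cells. By Lemma 7, the graph $H$ has $T=\tilde O(\ell)$ changes and $z=\tilde O(\ell)$ portals. Each forest costs $\gamma(n+T^2)=\tilde O(\gamma n)$ time. Lemma 6 applies with $R=\tilde O(\gamma\ell)$ and $\lambda=O(\gamma\ell)$, so the tables cost $\tilde O(\gamma^2n)$. There are $\tilde O(\ell)$ searches for a remote portal, each taking $\tilde O(\ell)$ time. The whole phase therefore takes $\tilde O(\gamma^2n)$ time and space.

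Each cell lies in $O(\log N)$ boxes, so all first phases together cost $\tilde O(\gamma^2N)$. The same sum bounds the space. Charge each later phase to the $\ell$ updates of the preceding phase, at $\tilde O(\gamma^2\ell)$ per update. An update affects $O(\log N)$ boxes, each with $\ell=O(k)$. This gives the update bound.

There are $O(N/k^2)$ maximal maintained boxes, and isolating $s$ and $t$ adds $O(\log N)$ smaller ones. Each contributes $\tilde O(k)$ terminals and edges. By (R2), the search takes $\tilde O(N/k+k)=\tilde O(N/k)$ time. Lemma 9 gives the bound for path construction. ∎

Both theorems also hold when operations depend on earlier reported distances. The true distances determine one fixed operation sequence, and the actual sequence agrees with it until the first wrong answer. We make no such claim for operations that depend on reported paths, since the choice among shortest paths may reveal random bits.

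## 6 Conclusion and Future Work

TIS extends the completeness and optimality guarantee of KIA\* to maps that change online, with high probability against an oblivious adversary. On unit-cost 4-connected grids, it lowers the published exponent per operation from $2/3$ to $1/2+o(1)$, with amortized updates. It matches the known offline trade-off up to a subpolynomial factor.

We do not claim that the exponent $1/2$ is optimal for unit costs. Other open directions are a deterministic worst-case version, 8-connected moves with diagonal cost $\sqrt2$, and bounds in terms of the number of key intervals.
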